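# One Build Order Can Beat Greedy's 1/2 for Proportional Planning Under an Online Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

A health ministry builds facilities as money arrives and must keep districts in proportion after every instalment. Choo et al. (2025) model this as submodular maximization under growing quotas. They show that greedy planning secures half of the optimum at every step, and that their analysis of greedy is tight. We show that 1/2 is not the limit of the problem. For every non-decreasing submodular objective and every nested quota sequence, one build order achieves 0.5004 of the optimum at all budgets simultaneously. An order achieving $1/2+\delta$, for an absolute constant $\delta>0$, can be found in randomized polynomial time. These guarantees hold for the realized order, so it can be published before the budgets are decided. No such guarantee can exceed $(\sqrt5-1)/2\approx0.618$, and this is exactly the optimal ratio for two funding rounds.

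## 1 Introduction

Ethiopia plans to build or upgrade more than 2,000 comprehensive health posts. Funding arrives yearly, in amounts that are not known in advance. Choo et al. [CTG+25] formalize the planning task as MOPGP: maximize a submodular coverage objective while keeping the number of posts per district as close to target proportions as possible at every step. Their greedy algorithm guarantees half of the optimum after every year, and they give an instance on which it does no better.

That instance leaves open whether a better algorithm exists. Either difficulty alone permits the ratio $1-1/e$. Without quotas, greedy attains it for all budgets at once [NWF78]. With quotas and one known budget, continuous greedy attains it [CCPV11]. With both difficulties, the optimal selections for different budgets compete for the same district seats.

A planner also needs more than a guarantee in expectation. Only one plan is built, and funders see its progress before setting the next budget. We therefore ask whether a *single* order can beat 1/2 at *every* budget.

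**Our contributions.**

1. In Section 4.2, we prove that an order with ratio 0.5004 always exists. It can be constructed deterministically using an exact solver for the single-budget problem.
2. In Section 4.3, we remove the solver and obtain ratio $1/2+\delta$ in polynomial time.
3. In Section 4.4, we show that $(\sqrt5-1)/2$ is an upper bound and is tight for two rounds. We also show that 1/2 is optimal for deterministic planning when budgets are online and populations may shift arbitrarily.

The first two results break the barrier but do not determine the optimal constant. In the second, $\delta$ is minuscule and the polynomial has enormous degree.

## 2 Problem formulation

**Notation.** Let $[n]=\{1,\dots,n\}$. Throughout, $f$ is non-decreasing and submodular, with $f(\emptyset)=0$, and is given by a value oracle. We write $f(A\mid B)=f(A\cup B)-f(B)$ and $w(I)=\sum_{i\in I}w_i$.

An instance consists of $f$ and disjoint non-empty sets $V_1,\dots,V_n$, called *slots*. An *order* of length $T$ is a sequence $P=(p_1,\dots,p_T)$ with $p_i\in V_i$. We write $P_I=\{p_i:i\in I\}$ and $P_t=P_{[t]}$. Let $\mathrm{OPT}_t$ be the largest value of an order of length $t$. The optimal orders for different lengths need not be nested.

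**Definition 1.** An order $P$ of length $n$ is *$\rho$-good* if $f(P_t)\ge\rho\,\mathrm{OPT}_t$ for all $t\in[n]$.

**Relating the model to the Ethiopian setting.** Fix proportions and a tie-breaking rule $\sigma$. Choo et al. show that there is one sequence of districts $q_1,q_2,\dots$ whose first $t$ entries give the district counts of every $\sigma$-type feasible selection of size $t$. This is Adams' apportionment method, and any house-monotone method [BY82] would serve equally well here.

| Planning problem | Our model |
|---|---|
| Upper bound on the total budget | $n$ |
| Candidate sites for the $i$-th post | $V_i$, a copy of the sites of district $q_i$ |
| Population newly covered | $f$ |
| Posts built once the cumulative budget is $t$ | $P_t$ |

If an order repeats a site, we build any unused site of that district instead, which cannot lower the value. A $\rho$-good order then improves the 1/2 of [CTG+25] to $\rho$ in two settings.

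- *Online budgets.* Suppose the candidate sites are the same every year and populations grow by a common factor. Each year's coverage is at least $\rho$ times the best $\sigma$-type feasible coverage for that year's cumulative budget. The same holds for the sum over years.
- *An announced schedule that may be cancelled.* For an arbitrary MOPGP objective and year-dependent candidates, create one slot for each seat of each year. The selection is $\rho$-approximate whichever year funding stops.

**Example 2.** Cells $x_1,x_2,z$ have populations $\frac12,\frac12,\alpha$, where $\alpha<1$. Slot 1 offers a site $a$ covering $x_1,x_2$ and a site $a'$ covering $z$. Slots 2 and 3 cover only $x_1$ and only $x_2$, respectively. Greedy starts with $a$ and has ratio $1/(1+\alpha)$ at budget 3. The optimum for budget 3 starts with $a'$ and has ratio $\alpha$ at budget 1.

## 3 Key concepts and related work

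**A single budget.** Under a matroid constraint, greedy gives 1/2 [FNW78], and $1-1/e$ is achievable [CCPV11]. The first deterministic improvement on 1/2 was 0.5008 [BFG19]. We use the deterministic polynomial-time $(1-1/e-\epsilon)$-approximation of [BF24], for fixed $\epsilon$, as a 0.6-approximation. These improvements over greedy do not control prefixes.

**Incremental maximization.** Bernstein et al. [BDGH22] study orders that are good at every cardinality. For submodular objectives, Bienkowski et al. [BBB+26] recently beat greedy, reaching $1/1.373$ with the help of exact optima. Their algorithm adds entire optimal solutions to the current set, which quotas forbid. Work on consistency with foresight [BDF+26] allows elements to be removed. The follow-up [TXG+26] to [CTG+25] treats district allocations as advice rather than hard constraints. We know of no earlier guarantee above 1/2 for a single order under growing quotas.

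**Online arrivals.** If slots are revealed adversarially, efficient algorithms cannot beat 1/2 unless NP = RP [KPV13]. Random arrival permits a small improvement in expectation [KMZ15]. Like that work, we exploit the structure of instances on which greedy is nearly tight. In our setting, proportionality fixes the slots in advance and only the stopping point is unknown.

**Borrowed ideas.** Swapping when a marginal gain exceeds a stored credit is standard in streaming algorithms [CK15]. Choosing greedily against a random subset of earlier choices comes from continuous greedy [CCPV11].

## 4 Algorithmic contributions

Both algorithms build the order in phases. Section 4.1 gives the two tools they share. All proofs appear in the appendix.

### 4.1 Restart points and swaps

**Definition 3.** An order $P$ of length $T\ge1$ is a *$\rho$-restart point* if

1. $f(P_t)\ge\rho\,\mathrm{OPT}_t$ for all $t<T$, and
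2. $f(P)\ge\rho f(P\cup C)$ for every order $C$ of length $T$.

**Lemma 4.** A $\rho$-restart point $P$, followed by a $\rho$-good order for $f(\cdot\mid P)$ on the remaining slots, is $\rho$-good.

So a phase only needs to return a restart point or a complete good order. We may assume that some element of $V_1$ has positive value, since otherwise any of them is a restart point.

Each phase computes a reference order $G$ and numbers $u_i$ satisfying
$$f(e\mid G_{i-1})\le u_i\qquad\text{for all }e\in V_i.\tag{1}$$
Write $U_t=u([t])$. By (1), the second condition of Definition 3 follows from
$$f(P)\ge\rho\,\big(f(P\cup G_T)+U_T\big).\tag{2}$$

To change an order without harming its prefixes, we keep credits. An order $P$ *supports* a vector $w\ge0$ if $f(P_I)\ge w(I)$ for all $I$. By submodularity, $P$ supports its own marginals $w_i=f(p_i\mid P_{i-1})$.

Given elements $c_i\in V_i$ for $i\in L$, the procedure $\mathrm{Swap}(P,w,C,L)$ repeats the following step for as long as possible. It picks a slot $i\in L$, not yet swapped, with $f(c_i\mid P)\ge w_i$ for the current $P$, and replaces $p_i$ by $c_i$.

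**Lemma 5.** Suppose $P$ supports $w$.

1. After replacing $p_i$ by $e\in V_i$, the order supports $w$ with $w_i$ lowered to $\min\{w_i,f(e\mid P)\}$.
2. If Swap replaces the slots $K$ and outputs $P'$, then $P'$ supports $w$ and $f(P')\ge f(P'\cup C_L)-w(L\setminus K)$.

### 4.2 Planning with a single-budget solver

Consider the first budget $T$ at which greedy is nearly tight. An optimal order $O$ then covers almost everything that greedy covers, and about as much again. Switching to $O$ would satisfy (2), but it can cost earlier budgets twice the slack they have.

We therefore make one small change that the earlier budgets can afford. Swap then uses $O$ to recover the coverage that this change released, at no further cost in credits.

**Algorithm 1** (one phase, $\rho=0.5004$)

1. Compute the greedy order $G$, with $u_i=f(g_i\mid G_{i-1})$. If $\mathrm{OPT}_t\le1.99\,U_t$ for all $t$, return $G$.
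2. Let $T$ be the first violation. Truncate $G$ to length $T$, scale so that $U_T=1$, and let $O$ be optimal for $T$.
3. Let $h_i\in V_i$ maximize $f(\cdot\mid G)$. If $\sum_{i\le T}f(h_i\mid G)\le0.9984$, return $G$.
4. Suppose some slot $k$ has $U_k\ge0.6$ and $u_k\ge2(1-U_k)+0.026$. Replace $g_k$ by $h_k$, run Swap with $O$ on the slots after $k$, and return the result.
5. Otherwise, let $x_i=f(o_i\mid G\cup O_{i-1})$. Find an interval $I$, with first slot $k$, such that $u(I)\ge0.022$ and $u(I)-x(I)\le0.0042\,U_k$. Replace $G_I$ by $O_I$ in index order, run Swap with $O$ on the other slots, and return the result.

In steps 4 and 5 the credits start at $u$ and are lowered as in Lemma 5(1).

**Theorem 6.** Every instance has a $0.5004$-good order. Repeating Algorithm 1 constructs one deterministically, in polynomial time apart from $O(n^2)$ calls to an exact single-budget solver.

### 4.3 Planning in polynomial time

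Algorithm 1 needs a nearly optimal $O$, so we cannot simply substitute an approximation algorithm. Instead we separate large slots from small ones. Large slots are few at each scale of value, and their optimal choices can be enumerated. For small slots, we modify greedy so that they cannot carry much value in a nearly tight instance.

Fix $\lambda=\frac12\cdot102^{-80}$. Let $\xi>0$ be a sufficiently small absolute constant, and set
$$s=\xi^{5/4},\qquad \epsilon=\xi^7,\qquad \delta=s/8,\qquad \rho=\tfrac12+\delta .$$

**Thinned greedy.** Process the slots in order. Let $X_t$ be the random subset of $G_t$ that keeps every large slot and drops each small slot independently with probability $\xi$. Choose $g_i$ and $u_i$ with
$$\max_{e\in V_i}\mathbb E f(e\mid X_{i-1})\ \le\ u_i\ \le\ \mathbb E f(g_i\mid X_{i-1})+\epsilon U_{i-1}/n.\tag{3}$$
This implies (1). Slot $i$ is *small* if the marginal gain of $g_i$ over the elements of the earlier large slots is at most $\epsilon U_{i-1}$, and *large* otherwise. Let $\mu_t$ be the sum of $u_i$ over small slots $i\le t$.

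**Substitutes.** For a horizon $T$, let $\tau_T(i)$ be the largest $t\le T$ with $U_t\le U_i/\sqrt\xi$. For $i=1,\dots,T$, let $R_i$ contain $G_{\tau_T(i)}$ and, independently with probability $\xi$, each of $h_1,\dots,h_{i-1}$. Choose $h_i\in V_i$ and $M_i$ with
$$\max_{e\in V_i}\mathbb E f(e\mid R_i)\ \le\ M_i\ \le\ \min\{u_i,\ \mathbb E f(h_i\mid R_i)+\epsilon u_i\}.\tag{4}$$
The computation for slot $i$ depends on $T$ only through $\tau_T(i)$, and we reuse it whenever this value is unchanged. Let $\Delta_T=\sum_{i\le T}(u_i-M_i)$.

Substitutes restore the value lost by thinning, in all prefixes at once.

**Lemma 7.** Suppose $\Delta_{T'}\le10\xi U_{T'}$ for all $T'\le T$. In expected polynomial time we can find a set $J$ of small slots such that the order $B^T$, which uses $h_i$ on $J$ and $g_i$ elsewhere, satisfies
$$f(B^T_t)\ge(1-s/8)\,U_t\ \text{ for all }t\le T,\qquad u(J)\le\xi\mu_T+2\xi^2U_T .$$

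Call a slot $k\le t$ *dominant at $t$* if $u_k\ge\lambda U_t$ and $U_t-U_k\le u_k/100$. Let $m_t$ be the largest $u_k/100$ over slots dominant at $t$, or $sU_t$ if there are none. In both cases $m_t\ge sU_t$.

**Algorithm 2** (one phase). Run thinned greedy. Then, for $T=1,\dots,n$:

1. If $\Delta_T>10\xi U_T$, return $B^{T-1}$ followed by $g_T$. Here $B^0$ is empty.
2. Compute $B=B^T$ and its marginals $w_i=f(b_i\mid B_{i-1})$.
3. For each $k\le T$, try both $L=\{k+1,\dots,T\}$ and $L=\{\text{small slots in }[k,T]\}$, provided that $|[k,T]\setminus L|\le2/\epsilon$. For each order $P$ that differs from $B$ only on $[k,T]\setminus L$:
   - Choose $Y$, with one element per slot of $L$, as a 0.6-approximate maximizer of $f(\cdot\mid P_{[T]\setminus L})$.
   - Let $P'=\mathrm{Swap}(P,w,Y,L)$.
   - Return $P'$ if it satisfies (2) and $f(P'_t)\ge\rho(2U_t-m_t)$ for all $t<T$.

If no iteration returns, return $B^n$.

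**Theorem 8.** There is an absolute constant $\delta>0$ with the following property. For every instance and every $\eta>0$, repeating Algorithm 2 outputs a $(\frac12+\delta)$-good order with probability at least $1-\eta$, in time polynomial in $\sum_i|V_i|$ and $\log(1/\eta)$.

### 4.4 How far the guarantee can go

The next two results concern online algorithms that see each year's budget before building and have unlimited computation.

**Theorem 9.** Let $\rho^*=(\sqrt5-1)/2$. No deterministic algorithm guarantees more than $\rho^*$ times the optimum after every round, even for coverage with three districts and two rounds. For two rounds, $\rho^*$ is achievable on every instance.

Since $\rho^*<1-1/e$, quotas and budget uncertainty together impose a loss on deterministic planning that neither imposes alone. Finally, our online-budget application needs some assumption on populations.

**Proposition 10.** For the multi-year coverage objective of [CTG+25] with arbitrary yearly populations and online budgets, no deterministic $\sigma$-type feasible algorithm has ratio above 1/2, even over three years.

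## 5 Conclusion

Persistent proportionality tells a planner which districts will be served next, and this knowledge is enough to beat greedy at every budget with one published list. The best ratio for such a list lies between $0.5004$ and $(\sqrt5-1)/2$. We conjecture that the upper bound is the truth. Finding a practical algorithm with a substantial improvement remains open.

## A Deferred technical details for Section 4.1

**Proof of Lemma 4.** Budgets below $T$ are covered by the first condition of Definition 3, and budget $T$ by the second. For $t>T$, let $O$ be optimal for $t$, and let $Q$ be the continuation up to slot $t$. Then
$$f(O)\le f(P\cup O_T)+f(O_{[T+1,t]}\mid P)\le\frac{f(P)+f(Q\mid P)}{\rho}.\qquad\square$$

**Proof of Lemma 5.** For part 1, sets $I$ that avoid $i$ are unaffected. If $i\in I$, the new value on $I$ is at least $f(P_{I\setminus\{i\}})+f(e\mid P)$, as required.

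For part 2, no step of Swap lowers a credit, by part 1. At termination, $c_i\in P'$ for $i\in K$, and $f(c_i\mid P')<w_i$ for $i\in L\setminus K$. Submodularity gives the inequality. $\square$

## B Deferred technical details for Section 4.2

**Proof of Theorem 6.** We use $1/\rho>1.9984$ and $1.99\rho<1-0.0042$. If step 1 returns, then $G$ is $\rho$-good.

Otherwise, by the choice of $T$, an order meets the first condition of Definition 3 whenever its credits on each prefix $[t]$ fall short of $U_t$ by at most $0.0042\,U_t$. If step 3 returns, then $f(G\cup C)\le1.9984$ for all $C$, so $G$ is a restart point. If it does not, then (1) gives $f(h_i\mid G)\ge u_i-0.0016$ for every $i$.

*Step 4.* Let $L=[k+1,T]$ and $\tau=u(L)\le0.4$. The credit loss is at most $0.0016\le0.0042\,U_k$. By (1),
$$f(G_{k-1}\cup O_L)\ge\mathrm{OPT}_T-U_k\ge0.99+\tau,$$
$$f(h_k\mid G\cup O_L)\ge f(h_k\mid G)-f(O_L\mid G)\ge u_k-0.0016-\tau .$$
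Let $P$ be the output and $K\subseteq L$ the swapped slots. Since $P$ contains $G_{k-1}$ and $h_k$, Lemma 5 gives
$$f(P)\ge0.9884+u_k-\tau+u(K).$$
Also $f(P\cup G)\le1+u_k+u(K)$. Using $u_k\ge2\tau+0.026$,
$$f(P)/\rho-f(P\cup G)-1\ \ge\ -0.0248+0.9984u_k-1.9984\tau\ \ge\ 0.0011-0.0016\tau\ >\ 0 .$$
So (2) holds.

*Step 5: the interval exists.* Working backwards from $T$, cut off three consecutive intervals $I_1,I_2,I_3$, each minimal subject to $u(I_j)\ge0.022$. Let $k_j$ be the first slot of $I_j$, and let $\tau_j=1-U_{k_j}$.

Minimality gives $\tau_1<0.022$. Since step 4 did not apply, $u(I_1)<3\tau_1+0.026<0.092$. In the same way,
$$\tau_2<0.114,\qquad u(I_1\cup I_2)<0.368,\qquad \tau_3<0.39 .$$
In particular, all three intervals exist.

We have $x_i\le u_i$ and $x([T])=f(O\mid G)>0.99$. Hence the three non-negative quantities $u(I_j)-x(I_j)$ sum to less than $0.01$. On the other hand, $0.0042\sum_jU_{k_j}>0.0042\cdot2.474>0.01$. So one of the intervals qualifies.

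*Step 5: the output is a restart point.* By Lemma 5(1), replacing $G_I$ by $O_I$ costs at most $u(I)-x(I)\le0.0042\,U_k$ in credits. Let $K\supseteq I$ be the set of all replaced slots. Lemma 5(2) gives
$$f(P)\ge\mathrm{OPT}_T-(1-u(K))\ge0.99+u(K),$$
while $f(P\cup G)\le1+u(K)$. Therefore
$$f(P)/\rho-f(P\cup G)-1\ge-0.0216+0.9984\cdot0.022>0 .$$

Each phase fills at least one slot, so Lemma 4 and induction complete the proof. $\square$

## C Deferred technical details for Section 4.3

Here $o(1)$ denotes a quantity that tends to zero with $\xi$, uniformly over instances. We use two standard facts.

- **Variance** [BLM13, Ch. 3]. Let $Z$ be a non-negative, non-decreasing submodular function of a random set with independent memberships. If all marginals are at most $D$, then $\operatorname{Var}Z\le D\,\mathbb EZ$.
- **Local lemma** [MT10]. Consider events determined by independent coins. Suppose each has probability at most $p$ and shares coins with at most $d\ge1$ others, where $ep(d+1)\le1$. Resampling finds an outcome avoiding all of them, in an expected number of steps at most linear in the number of events.

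### C.1 Thinned greedy

The variable $f(e\mid X_{i-1})$ ranges over an interval of length at most $f(G_{i-1})\le U_{i-1}$. The variable $f(e\mid R_i)$ lies in $[0,u_i]$. By Hoeffding's inequality, polynomially many samples therefore ensure every instance of (3) and (4) with probability at least $1-\eta/2$. We assume this event from now on.

Summing the expected marginals along $X_t$ gives
$$U_t-\xi\mu_t-\epsilon U_t\le\mathbb Ef(X_t)\le U_t-\xi\mu_t .\tag{5}$$
Every order $O$ of length $t$ satisfies $f(O)\le\mathbb Ef(X_t)+\sum_{i\le t}\mathbb Ef(o_i\mid X_{i-1})$. Hence
$$\mathrm{OPT}_t\le2U_t-\xi\mu_t .\tag{6}$$

A small slot has $u_i\le2\epsilon U_{i-1}$. The elements of the large slots up to $T$ have total value at most $U_T$. So at most $2/\epsilon$ large slots $i\le T$ have $U_{i-1}\ge U_T/2$.

### C.2 Proof of Lemma 7

Fix $t\le T$ and let $t'=\tau_T(t)$. For $i\le t$ we have $\tau_T(i)=\tau_{t'}(i)$, so horizons $T$ and $t'$ use the same $M_i$. Thus
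$$\sum_{i\le t}(u_i-M_i)\le\Delta_{t'}\le10\xi U_{t'}\le10\sqrt\xi\,U_t .\tag{7}$$

Put each small slot into $J$ independently with probability $\xi$. Let $W_t=\{i\le t:U_i\ge\xi^2U_t\}$. Let $X'_t$ contain $g_i$ for the large slots $i\le t$ and for the small slots in $W_t\setminus J$. Define
$$Z_t=f(X'_t)+f(\{h_i:i\in J\cap W_t\}\mid G_t).$$
Then $Z_t\le f(B^T_t)$, and $Z_t$ depends only on the coins in $W_t$.

*Expectation.* By (5), the first term has expectation at least $U_t-\xi\mu_t-(\epsilon+\xi^2)U_t$. Expand the second term in index order. A small slot $i\le t$ with $\tau_T(i)\ge t$ lies in $W_t$, and by (4) it contributes at least $\xi(M_i-\epsilon u_i)$ in expectation. The slots with $\tau_T(i)<t$ have total $u$-weight at most $\sqrt\xi\,U_t$. Together with (7), this gives
$$\mathbb EZ_t\ge(1-11\xi^{3/2}-3\xi^2)\,U_t .$$

*Deviations.* Each term of $Z_t$ is at most $U_t$. Each is a non-decreasing submodular function of the kept or of the substituted slots, with marginals at most $2\epsilon U_t$. The variance bound and Chebyshev's inequality give
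$$\Pr[Z_t<\mathbb EZ_t-2\xi^2U_t]\le4\epsilon/\xi^4=4\xi^3 .$$
The event $u(J\cap W_T)>\xi\mu_T+\xi^2U_T$ obeys the same bound.

*All prefixes at once.* Mark time 1. Then repeatedly mark the first time at which $U_t$ exceeds $1+\xi^2$ times its value at the previous mark. The bad events are $Z_t<(1-11\xi^{3/2}-5\xi^2)U_t$ for marked $t$, together with the event on $u(J\cap W_T)$. Each can be checked directly.

Two windows meet only if their values of $U_t$ are within a factor $\xi^{-2}$. So each event shares coins with $O(\xi^{-2}\log(1/\xi))$ others, and the local lemma applies for small $\xi$.

Monotonicity extends the bound from marked times to all times:
$$f(B^T_t)\ge(1-O(\xi^{3/2}))U_t\ge(1-s/8)U_t .$$
Slots outside $W_T$ add at most $\xi^2U_T$ to $u(J)$. $\square$

### C.3 A nearly tight budget ends the phase

**Lemma 11.** If Algorithm 2 reaches step 3 at horizon $T$ and $\mathrm{OPT}_T>2U_T-m_T$, then it returns in that step.

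**Proof.** Scale so that $U_T=1$. Write $G=G_T$, and let $O$ be optimal for $T$. We have $u(J)\le2\xi$. By (1),
$$f(G_t\mid B_t)\le u(J),\qquad f(B\mid G)\le u(J),\qquad \sum_i(w_i-u_i)^+\le u(J).\tag{8}$$
For the first inequality, add the missing $g_i$ in index order. For the third, add elements in the order $b_1,g_1,b_2,g_2,\dots$, which shows
$$w([T])\le f(B\cup G)\le\sum_i\min\{w_i,u_i\}+u(J).$$
We also record that
$$\rho(2U_t-m_t)\le\rho(2-s)U_t\le(1-s/4)U_t .\tag{9}$$

We will exhibit a pair $(P,L)$ tried in step 3, where $P$ arises from $B$ by replacing a set $K$ of slots. Writing $P^-=P_{[T]\setminus L}$ and $\kappa=u(K)$, it will have three properties.

- **(a)** $P$ supports a vector $w'$ that agrees with $w$ on $L$. This vector satisfies $w'([T])\ge1-o(1)$ and $w'([t])\ge\rho(2U_t-m_t)$ for $t<T$.
- **(b)** $\kappa\ge\lambda/2$ and $u(L)\le\kappa/100$.
- **(c)** $f(P^-\cup O_L)\ge1+0.99\kappa-o(1)$.

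*These properties suffice.* By Lemma 5, $P'$ supports $w'$ and so passes the prefix test. By (a) and (8), $f(P^-)\ge1-u(L)-o(1)$. Therefore
$$f(P')\ge f(P^-\cup Y)-w(L)\ge0.4f(P^-)+0.6f(P^-\cup O_L)-w(L)\ge1+0.58\kappa-o(1).$$
Meanwhile,
$$f(P'\cup G)+1\le2+u(J)+\kappa+u(L)\le2+1.01\kappa+o(1).$$
Since $1/\rho=2-o(1)$ and $\kappa\ge\lambda/2$, inequality (2) holds for small $\xi$.

**Case 1: some slot is dominant at $T$.** Choose a dominant $k$ with $m_T=u_k/100$. Let $K=\{k\}$ and $L=[k+1,T]$, and obtain $P$ by replacing $b_k$ with $h_k$. Property (b) is immediate.

Since $U_k\ge\lambda\ge\sqrt\xi$, we have $\tau_T(k)=T$. Step 1 did not return, so (4) gives
$$f(h_k\mid G)\ge u_k-10\xi-\epsilon .$$
By (8), $f(h_k\mid B)\ge w_k-o(1)$, so the replacement costs $o(1)$ in credits.

Prefixes $t<k$ are unchanged and satisfy (a) by Lemma 7 and (9). For $k\le t<T$, slot $k$ is also dominant at $t$, so $m_t\ge\lambda/100$. This margin absorbs the $o(1)$ loss, which proves (a).

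For (c), inequalities (1) and (8) give
$$f(B_{k-1}\cup O_L)\ge\mathrm{OPT}_T-U_k-o(1)\ge1+u(L)-\kappa/100-o(1),$$
$$f(h_k\mid G\cup B\cup O_L)\ge\kappa-u(L)-o(1).$$
Adding these proves (c).

**Case 2: no slot is dominant at $T$.** Now $\mathrm{OPT}_T>2-s$. By (6), $\mu_T<s/\xi=o(1)$, and then Lemma 7 gives $u(J)\le2s$.

*Finding a cheap interval.* Working backwards from $T$, cut off 80 consecutive intervals, each minimal subject to having $u$-weight at least $\lambda$. Let $\ell_j$ be the total weight of the first $j$ of them. The first slot of the next interval is followed by weight less than $\ell_j+\lambda$. It is not dominant, so its own weight is less than $100(\ell_j+\lambda)$. Hence
$$\ell_{j+1}+\lambda\le102(\ell_j+\lambda).$$
All 80 intervals therefore exist, and their total weight is at most 1/2.

Let $x_i=f(o_i\mid G\cup B\cup O_{i-1})$, so $x_i\le u_i$. Since $f(G\cup B)\le1+2s$, we have $x([T])\ge1-3s$. By (8), $\sum_i(w_i-x_i)^+\le5s$. Some interval $I$ contributes at most $s/16$ to this sum.

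Let $k$ be the first slot of $I$, and let $L$ be the set of small slots in $[k,T]$. Since $U_{k-1}\ge1/2$, we have $|[k,T]\setminus L|\le2/\epsilon$.

Replace $b_i$ by $o_i$ on the large slots of $I$, in index order. By Lemma 5(1), the result supports a vector $w'$ that loses at most $s/16$ in total, all of it on slots from $k$ onwards. So $w'([t])\ge(1-s/4)U_t$ for all $t$, which gives (a) by (9).

*Swapping the other large slots.* These swaps must respect the credits of $L$, but must not rely on anything else that $B_L$ covers. We arrange this with the function
$$f^\circ(S)=\min_{I'\subseteq L}\big(f(S\cup B_{I'})-w(I')\big).$$
It is non-decreasing, and it is submodular as a partial minimum of a submodular function. Since $B$ supports $w$, we have $f^\circ(\emptyset)=0$. Also $f-w(L)\le f^\circ\le f$. An order that agrees with $B$ on $L$ supports $w'$ under $f$ exactly when its other slots support $w'$ under $f^\circ$.

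On those other slots, run Swap under $f^\circ$, offering $o_i$ at each large slot of $[k,T]\setminus I$. Let $P$ be the resulting order, and let $K$ be the set of all slots replaced so far. Step 3 tries this $P$, and (a) still holds. Since $\kappa\ge\lambda-\mu_T$ and $u(L)\le\mu_T$, property (b) holds too.

Each large slot $i\in[k,T]\setminus K$ has $f^\circ(o_i\mid P^-)<w_i$. Submodularity of $f^\circ$ and its two bounds give
$$f(P^-\cup O_L)\ge f(P^-\cup O_{[k,T]})-w([k,T]\setminus K).$$
Because $P^-\supseteq B_{k-1}$, inequalities (1) and (8) show that the first term is at least $2-s-U_{k-1}-2s$. By (8), the subtracted term is at most $1-U_{k-1}-\kappa+2s$. The difference is at least $1+\kappa-5s$, which proves (c). $\square$

### C.4 Proof of Theorem 8

By Lemma 11, every horizon $t$ that the algorithm passes without returning satisfies $\mathrm{OPT}_t\le2U_t-m_t$. There are three ways for a phase to end.

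*It returns in step 3.* The two tests make $P'$ a restart point.

*It returns $B^n$.* This order is $\rho$-good by Lemma 7 and (9).

*It returns $P$ in step 1.* The prefixes before $T$ are good by Lemma 7 and (9). Scale so that $U_T=1$. We have $f(G_T\mid P)\le2\xi$, so (5) gives $f(P)\ge1-4\xi$. Let $H$ contain each of $h_1,\dots,h_T$ independently with probability $\xi$. For every order $C$ of length $T$, inequality (4) gives
$$f(C\mid P)\le f(G_T\mid P)+\mathbb Ef(H\mid G_T)+\sum_iM_i\le2\xi+\xi+(1-10\xi)=1-7\xi .$$
Since $\delta=o(\xi)$, this is at most $(1-4\delta)(1-4\xi)\le(1/\rho-1)f(P)$. So $P$ is a restart point.

Lemma 4 now gives the guarantee. There are at most $n$ phases, and each horizon tries at most $2n(\sum_i|V_i|)^{2/\epsilon}$ orders. Finally, impose a polynomial time limit on each resampling run, and allow $O(\log(n/\eta))$ attempts. This adds at most $\eta/2$ to the failure probability. $\square$

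## D Deferred technical details for Section 4.4

**Proof of Theorem 9.** Write $\rho=\rho^*$, so that $1/\rho=1+\rho$.

*Upper bound.* Use Example 2 with $\alpha=\rho$, viewing its slots as three districts with equal proportions. Give budget 1 in the first round. Any choice other than $a$ has ratio at most $\rho$. If the algorithm chooses $a$, give budget 2 in the second round. Its ratio is then $1/(1+\rho)=\rho$.

*Two rounds.* Let $b$ be the first budget. For an order $P$ of length $b$ and $t\ge b$, let $v_t(P)$ be the value of its best extension to length $t$. We need one $P$ with $\mathrm{OPT}_t\le(1+\rho)v_t(P)$ for all $t\ge b$.

Let $A$ be optimal for $b$. If $f(A)=0$, any order works, so scale to $f(A)=1$. Let $Y_t$ be the part after slot $b$ of an optimal order for $t$. Every $P$ satisfies
$$\mathrm{OPT}_t\le f(Y_t)+1\le v_t(P)+1 .$$

If $A$ works, we are done. Otherwise some $T$ has $\mathrm{OPT}_T>(1+\rho)v$, where $v=v_T(A)\ge1$. Let $R$ consist of the first $b$ elements of the optimal order for $T$. Then
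$$f(R\mid A)\ge\mathrm{OPT}_T-f(A\cup Y_T)>\rho v .$$
We claim that $R$ works.

For $t\ge T$, we have $v_t(R)\ge\mathrm{OPT}_T>1/\rho$. So $\mathrm{OPT}_t\le v_t(R)+1\le(1+\rho)v_t(R)$.

For $b\le t<T$, submodularity gives
$$v+v_t(R)\ge f(A\cup Y_t)+f(R\cup Y_t)\ge f(A\cup R)+f(Y_t)\ge f(R\mid A)+\mathrm{OPT}_t .$$
Hence
$$\mathrm{OPT}_t-v_t(R)\le v-f(R\mid A)<(1/\rho-1)f(R\mid A)\le\rho\,v_t(R).\qquad\square$$

**Proof of Proposition 10.** Take three districts with equal proportions, served in the order 1, 2, 3. Cell $x$ has population 1 in year 2, cell $z$ has population 1 in year 3, and all other populations are zero. District 1 offers one site covering $x$ and another covering $z$. District 2 covers only $x$, and district 3 covers only $z$. The first budget is 1.

If the algorithm covers $x$, the later budgets are 1 and 0. If it covers $z$, they are 0 and 2. In either case it scores 1, while the opposite first choice scores 2. $\square$
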